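# Feature Recovery Outlasts Singleton Dominance and Ends at a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Laptev et al. (2026) prove that the best single direction for nonnegative sparse reconstruction lies near a ground-truth feature when the event on which that feature fires alone dominates all other events. This hypothesis forces one event to carry more than half of the energy of the data. We first replace their localization radius by the asymptotically optimal one, which is quadratically smaller. For Gaussian dictionaries we then remove the hypothesis. For every law of the features, we give a criterion for localization that is necessary and sufficient up to an explicit error, and that can hold when no feature ever fires alone. For independent features with arbitrary polynomial overcompleteness, we find the phase diagram with exact constants. With $F$ equally frequent unit-amplitude features in dimension $d$, expected sparsity $s$, and penalty $\lambda$, the maximizers lose all correlation with the features at
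$$\frac{s}{\sqrt F}+\sqrt{\frac{s\log F}{d}}=\lambda .$$
After centering, directions are recovered up to $s=\lambda^2d/\log(F/d)$ and not beyond. Their gates lose all precision at half that sparsity.

## 1. Introduction

A sparse autoencoder (SAE) helps interpretation only if its directions are those that generated the activations. Laptev et al. (2026) isolate the role of the objective in this question. They study the population gain of one nonnegative $\ell_1$-penalized slot with unit direction $v$ against a residual $R$,
$$\mathcal U_\lambda(v;R)=\tfrac12\,\mathbb E\big[(\langle v,R\rangle-\lambda)_+^2\big].$$
Their recovery result is their Theorem 4.1, which we call the *singleton theorem*. It places every maximizer near a teacher direction if that teacher's singleton event outweighs the rest of the distribution.

The singleton theorem can apply to at most one feature. It applies to none if features have comparable energy, or if they always fire in groups. Its authors do not claim that the condition is necessary, which leaves open when the objective actually prefers teachers. We answer this question for random dictionaries.

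Our contributions are:

- **The optimal radius.** Under the original hypothesis, and for any dictionary, the radius is linear in the off-singleton load instead of proportional to its square root (Proposition 3.1).
- **A two-sided criterion for every feature law.** A latent gap, which does not involve the dictionary, certifies localization when positive and excludes it when negative, up to an explicit error (Theorem 4.1). Recovery follows for dependent features with no singleton events (Corollary 4.2).
- **The sharp threshold.** For independent features with unequal frequencies, our main result locates every global maximizer on both sides of an explicit boundary, with and without centering (Theorem 5.1).
- **A second threshold for supports.** Direction recovery and gate precision fail at different, explicit sparsities (Theorem 6.1).

Section 2 fixes the model, and Sections 3–6 state these results in order. Related work and proofs are in the appendices.

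## 2. Latent-ray model and Gaussian dictionaries

Let $x=W\alpha=\sum_{i=1}^F\alpha_iw_i\in\mathbb R^d$, where $\alpha\in\mathbb R_+^F$ has finite second moments. Write $S=\{i:\alpha_i>0\}$ for the support and $u_i=w_i/\|w_i\|$ for the teacher directions. Put
$$\varphi(y)=\tfrac12(y-\lambda)_+^2,\qquad\text{so that}\qquad\mathcal U_\lambda(v;R)=\mathbb E\varphi(\langle v,R\rangle).$$
A *maximizer* is a global maximizer on $S^{d-1}$. Utilities average over $\alpha$ with $W$ fixed.

The dictionary is *Gaussian* if the $w_i$ are independent $\mathcal N(0,I_d/d)$ vectors, independent of $\alpha$. "With high probability" means with probability tending to one over $W$ as $d\to\infty$. We write $G$ for an independent standard normal variable and $\bar\Phi$ for its upper tail.

Laptev et al. first project out a fixed set $B$ of context atoms. The resulting residual again has the form above. For a Gaussian dictionary it is, given the context atoms, the Gaussian model in dimension $d'=d-|B|$ with coefficients scaled by $\sqrt{d'/d}$. We therefore take $B=\varnothing$.

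## 3. How much can singleton dominance certify?

Fix $j$, and let $E_j=\{S=\{j\}\}$ and $\zeta=\alpha_j\|w_j\|\mathbf 1_{E_j}$. Define
$$\Delta_j(\varepsilon)=\mathbb E\varphi(\zeta)-\mathbb E\varphi(\zeta\cos\varepsilon),\qquad C_j=\tfrac12\mathbb E\big[\|x\|^2\mathbf 1_{E_j^c}\big],\qquad J(\theta)=\mathbb E\big[\zeta(\zeta\cos\theta-\lambda)_+\big].$$
The singleton theorem says that if $\Delta_j(\varepsilon)>C_j$, then every maximizer is within angle $\varepsilon$ of $u_j$.

**Proposition 3.1 (Optimal singleton radius).** *For any dictionary and any law, the angle $\theta$ between $u_j$ and a maximizer of $\mathcal U_\lambda(\cdot;x)$ satisfies*
$$J(\theta)\sin\theta\le C_j .$$
*Suppose the law of $\zeta$ is fixed, $J(0)>0$, and $C_j\to0$. Then $\theta\le(1+o(1))\,C_j/J(0)$, whereas the best radius given by the singleton theorem is $(1+o(1))\sqrt{2C_j/J(0)}$. If $\mathbb P(\zeta=0)>0$, there are examples with $\theta=(1+o(1))\,C_j/J(0)$.*

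The hypothesis remains restrictive. Since $\Delta_j(\varepsilon)\le\frac12\mathbb E[\|x\|^2\mathbf 1_{E_j}]$, it requires $E_j$ to carry more than half of $\mathbb E\|x\|^2$.

> The proposition is the limit of what the load $C_j$ can certify. Further progress must use how the remaining energy is distributed.

## 4. What replaces singleton dominance for an arbitrary law?

Let $\mathbb B$ be the unit ball of $\mathbb R^F$, and define
$$Q_\lambda(t)=\big\|(\langle\alpha,t\rangle-\lambda)_+\big\|_{L^2},\qquad Q^*_\lambda=\max_{\mathbb B}Q_\lambda .$$
Then $\sqrt{2\,\mathcal U_\lambda(v;x)}=Q_\lambda(W^\top v)$. For a nonempty set $I$ of teachers and an overlap level $\ell\in(0,1)$, the *latent gap* is
$$\mathfrak G_I(\ell)=\max_{h\in\mathbb B:\ \max_{j\in I}h_j\ge\ell}Q_\lambda(h)\;-\max_{h\in\mathbb B:\ \max_{j\in I}h_j\le\ell}Q_\lambda(h).$$
The cost of superposition is
$$\mathrm{err}(\delta)=7\delta\,Q^*_{\lambda/2}+d\,\tau,\qquad\tau=\big\|\big(\|\alpha\|\,|G|/\sqrt d-\delta\lambda\big)_+\big\|_{L^2}.$$
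For fixed $\delta$ and $\lambda$, the term $d\tau$ is superpolynomially small when $\|\alpha\|^2=o(d/\log d)$.

**Theorem 4.1 (The latent gap decides localization).** *Let $\alpha$ have any law, let $W$ be Gaussian, and let $\lambda>0$ and $0<\delta\le1/7$. There are universal constants $c,C>0$ such that, with probability at least $1-2d^{-2}-CFe^{-c\delta^2d}$, every maximizer $v$ of $\mathcal U_\lambda(\cdot;x)$ satisfies, for all $I$ and $\ell$,*
$$\mathfrak G_I(\ell)>2\,\mathrm{err}(\delta)\ \Longrightarrow\ \max_{j\in I}\langle v,w_j\rangle>\ell-\delta,$$
$$\mathfrak G_I(\ell)<-2\,\mathrm{err}(\delta)\ \Longrightarrow\ \max_{j\in I}\langle v,w_j\rangle<\ell+\delta .$$

Upper bounds on co-occurrence probabilities are enough to make the gap positive.

**Corollary 4.2 (Recovery without singleton events).** *Fix $\lambda\in(0,1)$, $\gamma\ge1$, and $c_0>0$. Let $W$ be Gaussian with $d\le F\le d^\gamma$. Suppose $\alpha\in[0,1]^F$, and $\|\alpha\|^2=o(d/\log d)$ outside an event of superpolynomially small probability. Suppose also that, for some $p\ge d^{-\gamma}$ and $0<\eta=o(F^{-1/2})$,*
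$$\mathbb P(T\subseteq S)\le p\,\eta^{|T|-1}\quad\text{for all }T\ne\varnothing,\qquad\max_j\mathbb E\varphi(\alpha_j)\ge c_0p .$$
*Then with high probability every maximizer of $\mathcal U_\lambda(\cdot;x)$ is within $o(1)$ of a teacher direction.*

For example, let $\alpha$ be the indicator of a uniformly random $s$-subset, with $2\le s=o(\min\{\sqrt F,\,d/\log d\})$. The corollary applies with $p=\eta=s/F$, although every singleton event has probability zero.

> A feature can win without ever firing alone, provided its companions vary enough.

## 5. Where exactly does recovery end?

### 5.1. Independent features

Let $\alpha_i=Z_iA_i$, with all variables independent and $Z_i\sim\mathrm{Bernoulli}(p_i)$. The $A_i$ are copies of a fixed variable $A\in(0,1]$. Fix $\lambda\in(0,1)$ with $\mathbb P(A>\lambda)>0$. Write $p=(p_i)$ and
$$M_k=\mathbb EA^k,\qquad p_*=\max_ip_i\in(0,\tfrac12],\qquad s=\sum_ip_i,\qquad\sigma^2=M_2s/d .$$
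We consider two residuals, corresponding to a decoder bias fixed at $0$ or at $\mathbb Ex$.

| Case | Residual $R$ | Mean load $\rho_d$ | Effective count $N$ |
|---|---|---|---|
| Raw | $x$ | $M_1\lVert p\rVert_2$ | $\lVert p\rVert_2^2/p_*^2$ |
| Centered | $x-\mathbb Ex$ | $0$ | $\lVert p\rVert_2^2/(d\,p_*^2)$ |

Let $\mu=\mathbb ER$. Put $\hat\mu=\mu/\|\mu\|$ in the raw case and $\hat\mu=0$ in the centered case. Let $\Sigma=\operatorname{Cov}(x)$ have eigenvalues $\chi_1\ge\dots\ge\chi_d$.

We assume that $W$ is Gaussian and that, for a fixed $\gamma\ge1$,
$$F\le d^\gamma,\qquad N\ge d^{1/\gamma},\qquad\rho_d\to\rho\in[0,\infty],\qquad\sigma\sqrt{\log N}\to\kappa\in[0,\infty].$$
Here each singleton event carries an $O(p_*/s)=O(1/N)$ share of the energy, so the singleton theorem never applies.

### 5.2. The phase diagram

**Theorem 5.1 (Sharp threshold for directional localization).** *In both cases, the following hold with high probability.*

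*(i) Suppose $\rho+\kappa<\lambda$. There is a number $b$, independent of $v$, such that uniformly on the sphere*
$$\mathcal U_\lambda(v;R)=b+\sum_ip_i\,\mathbb E\varphi\big(A\langle v,w_i\rangle+\langle v,\mu\rangle\big)+o(p_*).\tag{1}$$
*Every maximizer has the form*
$$v=\cos\theta\,u_j+\sin\theta\,\hat\mu+o(1),\qquad p_j=(1-o(1))\,p_*,$$
*where $\theta$ maximizes $\Psi(\theta)=\mathbb E\varphi(A\cos\theta+\rho\sin\theta)$ on $[-\pi/2,\pi/2]$. Every such $\theta$ satisfies $\rho\le\tan\theta\le\rho/M_1$. If $\rho=0$, each teacher with $p_j/p_*$ bounded below also has a local maximizer within $o(1)$.*

*(ii) Suppose $\rho+\kappa>\lambda$. Every maximizer satisfies $\max_j|\langle v,u_j\rangle|=o(1)$. In the raw case $v=\hat\mu+o(1)$. In the centered case $v^\top\Sigma v=\chi_1-o(\chi_1-\chi_d)$.*

There are thus three phases.

| Phase | Condition | Maximizers |
|---|---|---|
| Recovery | $\rho=0$ and $\kappa<\lambda$ | A most frequent teacher |
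| Hedging | $\rho>0$ and $\rho+\kappa<\lambda$ | A teacher tilted toward the mean |
| Collapse | $\rho+\kappa>\lambda$ | Asymptotically orthogonal to every teacher |

Take $p_i=s/F$ and $F=\lfloor d^k\rfloor$ for a fixed $k>1$. Away from the boundary, maximizers recover teachers if and only if
$$\text{raw:}\quad s=o(\sqrt F)\ \text{ and }\ s<\frac{\lambda^2d}{M_2\log F},\qquad\qquad\text{centered:}\quad s<\frac{\lambda^2d}{M_2\log(F/d)}.\tag{2}$$

The optimal gate $(\langle v,R\rangle-\lambda)_+$ is a single ReLU of $x$. The theorem therefore also describes the optimal decoder of an untied one-slot SAE with either fixed bias.

> Mixed events may supply almost all of the utility. Below the threshold they supply nearly the same amount $b$ in every direction, so individual features and the mean determine the winner.

## 6. Does the recovered direction fire on the right events?

Let $v=u_j+o(1)$ be a maximizer in the recovery phase, and let $\mathcal F=\{\langle v,R\rangle>\lambda\}$ be its firing event.

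**Theorem 6.1 (Sharp threshold for precision).** *In the setting of Theorem 5.1, suppose $\rho=0$, $\kappa<\lambda$, $p_*\ge d^{-\gamma}$, and $\sigma\sqrt{2\log(1/p_*)}\to\kappa'$. With high probability, every maximizer has recall $\mathbb P(\mathcal F\mid\alpha_j>0)\ge\mathbb P(A>\lambda)-o(1)$, and its precision is*
$$\mathbb P(\alpha_j>0\mid\mathcal F)=\begin{cases}1-o(1)&\text{if }\kappa'<\lambda,\\ o(1)&\text{if }\kappa'>\lambda.\end{cases}$$

For equal frequencies, precision is lost at $s=\lambda^2d/(2M_2\log(F/d))$. This is exactly half the centered threshold in (2). In the raw case, the two thresholds leave a gap of this kind when $k>2$.

> Laptev et al. separate directions from supports using specially chosen gates. Here the optimal gate itself separates them, over a whole range of sparsities.

## 7. Conclusion

For random dictionaries, one-slot recovery does not depend on singleton events. It is governed by a latent gap for general feature laws, and by the comparison of $\rho+\kappa$ with $\lambda$ for independent features.

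All results concern one slot and the population objective. Apart from Proposition 3.1, they assume a Gaussian dictionary. The exact constants also require independence and bounded amplitudes. We do not treat the critical line $\rho+\kappa=\lambda$, joint optimization of many slots, or training dynamics.

## References

Adler, R. and Taylor, J. *Random Fields and Geometry*. Springer, 2007.

Barak, B., Kelner, J., and Steurer, D. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

Bartl, D. and Mendelson, S. Empirical approximation of the gaussian distribution in $\mathbb R^d$. arXiv:2309.02013, 2023.

Chanin, D., Dulka, T., and Garriga-Alonso, A. Feature hedging: Correlated features break narrow sparse autoencoders. arXiv:2505.11756, 2025.

Chen, L. H. Y., Fang, X., and Shao, Q.-M. From Stein identities to moderate deviations. *Annals of Probability*, 41:262–293, 2013.

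Chen, S., Sheen, H., Xiong, X., Wang, T., and Yang, Z. Taming polysemanticity in LLMs. *ICLR*, 2026. arXiv:2506.14002.

Cui, J., Zhang, Q., Wang, Y., and Wang, Y. On the limits of sparse autoencoders: A theoretical framework and reweighted remedy. *ICLR*, 2026.

Davis, C. and Kahan, W. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

Dorrell, W. How optimality structures sparse dictionaries. arXiv:2606.02385, 2026.

Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

Ivanitskiy, M., Jasper, J., King, E., and Mixon, D. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

Laptev, D., Kurochkin, V., Gerasimov, G., Rusalev, T., Balagansky, N., and Gavrilov, D. Feature recovery requires structured event regimes in sparse reconstruction. *ICML Mechanistic Interpretability Workshop*, 2026.

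Montanari, A. and Zhou, K. Overparametrized linear dimensionality reductions. arXiv:2206.06526, 2022.

Novikov, A. and White, S. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855, 2022.

Peng, K., Kleinberg, J., and Garg, N. A testable theory of atomic features. arXiv:2610.05794, 2026.

Qu, Q., Zhai, Y., Li, X., Zhang, Y., and Zhu, Z. Analysis of the optimization landscapes for overcomplete representation learning. arXiv:1912.02427, 2019.

Schechtman, G. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, 200, 2006.

Schnass, K. Local identification of overcomplete dictionaries. *JMLR*, 16, 2015.

Talagrand, M. Are many small sets explicitly small? *STOC*, 2010.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A. Appendix roadmap

Appendix B compares the results with earlier work. Appendix C proves the statements of Sections 3 and 4. Appendix D develops estimates for independent features, which Appendix E uses to prove Theorems 5.1 and 6.1.

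## B. Related work

**SAE recovery.** The model, the utility, and the distinction between direction and support recovery are taken from Laptev et al. (2026), the closest work. Cui et al. (2026) prove recovery in the limit of extreme sparsity with nonpositive interference. Chen et al. (2026) analyze a training algorithm based on bias adaptation. Dorrell (2026) derives necessary conditions for local optimality. For a hard-sparsity objective of width $m$, Peng et al. (2026) recover atoms whose frequency exceeds a constant times the total frequency beyond the top $m$. That condition also compares one feature with an aggregate of the others, which Theorem 5.1 does not require. The term hedging is from Chanin et al. (2025).

**Dictionary learning.** One-direction polynomial contrasts are studied by Barak et al. (2015) and Qu et al. (2019). Nearly linear sparsity is known for local identification (Schnass, 2015) and for a spectral algorithm (Novikov and White, 2022). Ivanitskiy et al. (2026) prove that a ReLU readout of a known dictionary recovers supports when $s\ll d/\log F$. The order $d/\log F$ is therefore familiar. Our contribution is the global description of the maximizers of $\mathcal U_\lambda$, with matching success and failure constants.

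**Techniques.** Appendix C.2 uses Gaussian comparison in the manner of Gordon (1985). Lemma D.1 is a known Dvoretzky-type estimate, and its proof uses the argument of Schechtman (2006). Related uniform descriptions of Gaussian projections appear in Montanari and Zhou (2022) and Bartl and Mendelson (2023). The co-occurrence condition in Corollary 4.2 is a variant of the spread condition of Talagrand (2010). Proposition 3.1 is a thresholded analogue of the bound of Davis and Kahan (1970).

## C. Proofs for arbitrary feature laws

Since $\varphi'$ is 1-Lipschitz, $|\varphi(y+a+a')-\varphi(y+a)-\varphi(y+a')+\varphi(y)|\le|aa'|$. By induction, for any threshold,
$$\Big|\varphi\Big(y+\sum_ia_i\Big)-\varphi(y)-\sum_i\big(\varphi(y+a_i)-\varphi(y)\big)\Big|\le\sum_{i<k}|a_ia_k|.\tag{3}$$

### C.1. Proof of Proposition 3.1

We may assume $\sin\theta>0$. Write $u_j=\cos\theta\,v+\sin\theta\,e$ with a unit vector $e\perp v$. Stationarity gives
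$$\mathbb E[\varphi'(\langle v,x\rangle)\langle e,x\rangle]=0.$$
The event $E_j$ contributes $J(\theta)\sin\theta$. Elsewhere the integrand has absolute value at most $|\langle v,x\rangle\langle e,x\rangle|\le\|x\|^2/2$. This proves the inequality.

The function $J$ is continuous, and $\Delta_j(\varepsilon)=\int_0^\varepsilon J(\vartheta)\sin\vartheta\,d\vartheta\sim J(0)\varepsilon^2/2$. This gives the stated radius for the singleton theorem and shows that $\theta\to0$. The inequality then yields $\theta\le(1+o(1))C_j/J(0)$.

For equality, work in $\mathbb R^2$ and add a unit atom at angle $\pi/4$ from $u_j$. Let it fire alone with probability $C_j^2$ and amplitude $\sqrt{2/C_j}$, and let $x=0$ on the remaining event. The off-singleton load is $C_j$. As $\theta\to0$, this atom contributes $(1+o(1))C_j$ in absolute value to the stationarity equation. Hence $J(\theta)\sin\theta=(1+o(1))C_j$. ∎

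### C.2. Proof of Theorem 4.1

Let $g\sim\mathcal N(0,I_F/d)$, and define the compact convex set
$$K=\Big\{\xi:\ \|\xi\|_\infty\le\delta/2,\ \ \big\|(|\langle\alpha,\xi\rangle|-\delta\lambda)_+\big\|_{L^2}\le d\tau\Big\}.$$
Markov's inequality and a union bound give $\mathbb P(g\notin K)\le d^{-2}+2Fe^{-\delta^2d/8}$. We may assume that this bound is below $1/2$ and that $\delta\ge4/\sqrt d$. Otherwise the theorem is void for suitable $c,C$.

**Step 1: perturbations in $K$ are harmless.** Suppose
$$t=kh+\xi,\qquad h\in\mathbb B,\quad|k-1|\le\delta/2,\quad\xi\in K.\tag{4}$$
Then $\|t-h\|_\infty\le\delta$. For real $a$ and $|n|\le\delta\lambda$,
$$|(ka+n-\lambda)_+-(a-\lambda)_+|\le7\delta\,(a-\lambda/2)_+ .$$
Indeed, the left side vanishes for $a\le3\lambda/4$. For larger $a$ it is at most $\delta(a+\lambda)\le7\delta(a-\lambda/2)$.

Apply this with $a=\langle\alpha,h\rangle$ and with $n$ equal to $\langle\alpha,\xi\rangle$ clipped to $[-\delta\lambda,\delta\lambda]$. The part removed by clipping has $L^2$ norm at most $d\tau$. Therefore
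$$|Q_\lambda(t)-Q_\lambda(h)|\le\mathrm{err}(\delta).$$

**Step 2: every $W^\top v$ has the form (4).** We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). It says that if two Gaussian processes have the same mean function, the one with larger increment variances has the larger expected supremum.

Let $s_K(z)=\max_{\xi\in K}\langle z,\xi\rangle$, and let $g'\sim\mathcal N(0,I_d/d)$ be independent of $g$. On $\mathbb B\times S^{d-1}$, compare
$$X_{z,v}=\langle Wz,v\rangle-s_K(z),\qquad X'_{z,v}=\langle g,z\rangle+\langle g',v\rangle-s_K(z).$$
The increment condition holds because
$$\|vz^\top-\tilde v\tilde z^\top\|_{\mathrm{Frob}}^2=\|z-\tilde z\|^2+\langle z,\tilde z\rangle\|v-\tilde v\|^2\le\|z-\tilde z\|^2+\|v-\tilde v\|^2 .$$
Since $\operatorname{dist}(t,K)=\sup_{z\in\mathbb B}(\langle z,t\rangle-s_K(z))$, we obtain
$$\mathbb E\sup_v\operatorname{dist}(W^\top v,K)\le\mathbb E\operatorname{dist}(g,K)+1\le d^{-1/2}+1 .$$
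The last step holds because $\operatorname{dist}(g,K)$ has median zero and variance at most $1/d$.

The supremum is 1-Lipschitz in $W$. By Gaussian concentration it is at most $1+\delta/2$, except with probability $e^{-\delta^2d/32}$. On this event (4) holds for every $v$, with $k=1+\delta/2$.

**Step 3: the latent optimum is nearly attained.** By convexity, $Q_\lambda$ attains $Q^*_\lambda$ at a unit vector $h^*$. Put $y=Wh^*$ and $v^*=y/\|y\|$, and let $P$ be the projection onto $(h^*)^\perp$. The matrix $WP$ is independent of $y$. Hence, with an auxiliary independent $g_0\sim\mathcal N(0,1/d)$,
$$W^\top v^*=(\|y\|-g_0)h^*+\big(g_0h^*+PW^\top v^*\big),$$
and the last bracket has the law of $g$. So (4) holds with $h=h^*$, except with probability $\mathbb P(g\notin K)+Ce^{-c\delta^2d}$. Step 1 gives $Q_\lambda(W^\top v^*)\ge Q^*_\lambda-\mathrm{err}(\delta)$.

Finally, let $v$ be a maximizer and take $h$ from Step 2. Then $Q_\lambda(h)\ge Q^*_\lambda-2\,\mathrm{err}(\delta)$ and $\|W^\top v-h\|_\infty\le\delta$. Both implications follow from the definition of $\mathfrak G_I(\ell)$. ∎

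### C.3. Proof of Corollary 4.2

We first show that, for each fixed $\lambda'>0$ and uniformly over $h\in\mathbb B$,
$$Q_{\lambda'}(h)^2\le\sum_i\mathbb E(\alpha_ih_i-\lambda')_+^2+o(p)\le p+o(p).\tag{5}$$
We may assume $h\ge0$. Let $r=F^{-1/8}$, $H=\{i:h_i>r\}$, and $L=\sum_{i\notin H}\alpha_ih_i$. Put $X=2\eta\sqrt F/r$. Expanding the product below and using $\|h\|_1\le\sqrt F$,
$$\mathbb Ee^{L/r}-1\le\mathbb E\prod_{i\in S\setminus H}\Big(1+\frac{2h_i}r\Big)-1\le\frac p\eta(e^X-1)\le\frac{2p\sqrt F}{r}\,e^X .$$
Set $y=2\eta\sqrt F+\sqrt r=o(1)$. Since $(L-y)_+^2\le2r^2e^{-y/r}(e^{L/r}-1)$,
$$\mathbb E(L-y)_+^2\le4pr\sqrt F\,e^{-1/\sqrt r}=o(p).$$
Thus $Q_{\lambda'}(h)\le Q_{\lambda'-y}(h_H)+o(\sqrt p)$, where $h_H$ is the restriction of $h$ to $H$. By (3),
$$Q_{\lambda'-y}(h_H)^2\le\sum_{i\in H}\mathbb E(\alpha_ih_i-\lambda'+y)_+^2+p\eta\|h_H\|_1^2 .$$
The last term is at most $p\eta/r^2=o(p)$. Only $O(1)$ terms of the sum are nonzero, and removing $y$ changes each by $O(py)$. This proves (5). In particular, $Q^*_{\lambda/2}=O(\sqrt p)$.

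Fix $\ell<1$, and let $k=(1-\lambda/\ell)_+/(1-\lambda)<1$. If $h_i\le\ell$, then $(\alpha_ih_i-\lambda)_+\le k|h_i|(\alpha_i-\lambda)_+$, because $\alpha_i\le1$. When all $h_i\le\ell$, (5) therefore gives
$$Q_\lambda(h)\le k\max_jQ_\lambda(e_j)+o(\sqrt p),$$
where the $e_j$ are the coordinate vectors. With $I$ the set of all teachers, it follows that $\mathfrak G_I(\ell)\ge(1-k)\sqrt{2c_0p}-o(\sqrt p)$.

For fixed $\delta$, $\tau$ is superpolynomially small, so $\mathrm{err}(\delta)=O(\delta\sqrt p)$. Apply Theorem 4.1 with $\delta$ small, and then let $\ell\uparrow1$. Since $\max_j|\|w_j\|-1|=o(1)$ with high probability, the claim follows. ∎

## D. Estimates for independent features

From now on, the constants $c,C>0$ may depend on $\gamma,\lambda,\rho,\kappa$ and the law of $A$. All estimates are uniform in $v$.

### D.1. Three tools

Let $Y$ be a sum of independent centered variables bounded in absolute value by $r$, and let $V=\operatorname{Var}Y$. Bernstein's inequality states that, for $y\ge0$,
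$$\mathbb P(Y>y)\le\exp\Big(-\frac{y^2}{2V+2ry/3}\Big).$$
Cramér's moderate deviation theorem (Chen, Fang and Shao, 2013, Proposition 4.5, specialized to bounded summands) states that
$$\mathbb P(Y>z\sqrt V)=\bar\Phi(z)\Big(1+O\big((1+z^3)\,r/\sqrt V\big)\Big)\quad\text{if }z\ge0\text{ and }(1+z^3)\,r\le\sqrt V.\tag{6}$$

**Lemma D.1 (Uniform concentration).** *Let $f:\mathbb R^F\to\mathbb R$ be deterministic and $L$-Lipschitz, and let $g\sim\mathcal N(0,I_F/d)$. With probability at least $1-4e^{-d}$,*
$$\sup_{v\in S^{d-1}}|f(W^\top v)-\mathbb Ef(g)|\le CL .$$

*Proof.* For unit $u,v$, the vectors $X=W^\top(u+v)/2$ and $X'=W^\top(u-v)/2$ are independent. Given $X$, the increment $f(X+X')-f(X-X')$ is odd and $2L$-Lipschitz in $X'$. It is therefore subgaussian with parameter $L\|u-v\|/\sqrt d$.

The entropy integral of the sphere is $O(\sqrt d)$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) thus bounds the oscillation of $f(W^\top v)$ by $CL$, except with probability $2e^{-d}$. Gaussian concentration at one fixed $v$ completes the proof. ∎

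If $f$ is $L$-Lipschitz only on a closed convex set, we apply the lemma after composing with the projection onto that set.

### D.2. Geometry of the overlaps

Let $\beta=\alpha-\mathbb E\alpha$ and $\nu_i=\operatorname{Var}\alpha_i$. Then
$$|\beta_i|\le1,\qquad\mathbb E|\beta_i|\le2p_i,\qquad M_2p_i(1-p_*)\le\nu_i\le M_2p_i.$$
Define
$$Y_t=\langle\beta,t\rangle,\qquad V(t)=\sum_i\nu_it_i^2,\qquad f_m(t)=\mathbb E\varphi(m+Y_t),\qquad\omega=\|p\|/\sqrt d+p_* .$$
For $t=W^\top v$ we have $\mathcal U_\lambda(v;R)=f_{\langle v,\mu\rangle}(t)$ and $V(t)=v^\top\Sigma v$. The definition of $N$ and the bound $\|p\|^2\le p_*s$ give
$$\begin{aligned}&\text{raw:}&&\rho_d=M_1p_*\sqrt N,&&\omega=O(d^{-c}p_*\sqrt N),\\&\text{centered:}&&p_*\le\sigma^2/(M_2N),&&\omega=p_*(\sqrt N+1).\end{aligned}\tag{7}$$
Let $r=d^{-a}$ for a fixed $a\in(0,1/(10\gamma)]$. By (7), if $\rho<\infty$ in the raw case, or $\kappa<\infty$ in the centered case, then
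$$p_*=O(N^{-1/2})=O(r^5).\tag{8}$$

Write $\odot$ for the coordinatewise product. With high probability, the following hold for all $t=W^\top v$ with $\|v\|=1$.

- **(G1)** $\operatorname{dist}(t,[-r/2,r/2]^F)\le C$.
- **(G2)** $\sqrt{V(t)}=(\sum_i\nu_i/d)^{1/2}+O(\sqrt{p_*})$.
- **(G3)** $\|\nu\odot t\|=\|\nu\|/\sqrt d+O(p_*)$.
- **(G4)** $\chi_1-\chi_d\le C\omega$.
- **(G5)** The Gram matrix of $w_1,\dots,w_F$, together with $\mu/\rho_d$ in the raw case, is entrywise within $O(d^{-c})$ of the identity.

The first three follow from Lemma D.1 with Lipschitz constants $1$, $\sqrt{p_*}$, and $p_*$. In (G1) the Gaussian mean tends to zero, because $r\sqrt d\ge d^{2/5}$. In (G2) and (G3), the mean differs from the root mean square by at most $L/\sqrt d$.

For (G4), apply the lemma to $V$, which is $O(\omega)$-Lipschitz on the convex set $\{\|\nu\odot t\|\le C\omega\}$. For (G5), use chi-square concentration, polarization, and a union bound. Here $\mu/\rho_d=Wp/\|p\|$ and $p_i/\|p\|\le N^{-1/2}$.

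Split $t=\xi+h$, where $\xi$ is $t$ clipped coordinatewise to $[-r,r]$. Clipping is 1-Lipschitz. Let $H$ be the support of $h$. By (G1) and (G5),
$$\|t\|_\infty\le2,\qquad\|h\|\le C,\qquad|H|\le C/r^2,\qquad\|h\|_1\le C/r .$$
By (G2) and (G3), $\xi$ lies in the deterministic closed convex set
$$D=\big\{\xi:\ \|\xi\|_\infty\le r,\ \ \sqrt{V(\xi)}\le\sigma+C\sqrt{p_*},\ \ \|\nu\odot\xi\|\le C\omega\big\}.$$

### D.3. Gradients and tails

For all $m$ and $t$,
$$\partial_if_m(t)=\nu_it_i\pi_i,\qquad\text{where}\quad\mathbb P(m+Y_t>\lambda+|t_i|)\le\pi_i\le\mathbb P(m+Y_t>\lambda-|t_i|).\tag{9}$$
To see this, let $Y'=Y_t-\beta_it_i$ and $k(z)=\mathbb E\varphi'(m+Y'+zt_i)$. With an independent copy $\beta_i'$,
$$\partial_if_m(t)=\tfrac12\mathbb E\big[(\beta_i-\beta_i')(k(\beta_i)-k(\beta_i'))\big].$$
Almost everywhere, $k'(z)=t_i\,\mathbb P(m+Y'+zt_i>\lambda)$. The variable $\beta_i$ lies in an interval of length one, and $|Y'+zt_i-Y_t|\le|t_i|$ for $z$ in that interval. This proves (9).

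Integrating (9) along the segment from $\xi$ to $t$, and treating $V$ in the same way, gives for every $m$
$$|f_m(t)-f_m(\xi)|+|V(t)-V(\xi)|\le Cp_*/r .\tag{10}$$

Suppose $\rho,\kappa<\infty$ and $y_d\to y>0$. By (8), $(\sigma+C\sqrt{p_*})^2\log N\to\kappa^2$. Also $r\log N\to0$. Bernstein's inequality and its integral over the tail give, uniformly on $D$,
$$\mathbb P(Y_\xi>y_d)+\mathbb E(Y_\xi-y_d)_+\le N^{-y^2/(2\kappa^2)+o(1)}.\tag{11}$$
If $\kappa=0$, this means that the left side is smaller than every power of $1/N$.

Define
$$q=\begin{cases}(\lambda-\rho)^2/(2\kappa^2)&\text{if }\rho<\lambda\text{ and }0<\kappa<\infty,\\1&\text{if }\rho<\lambda\text{ and }\kappa=0,\\0&\text{otherwise.}\end{cases}$$
Then $q>1/2$ if $\rho+\kappa<\lambda$, and $q<1/2$ if $\rho+\kappa>\lambda$. By (9) and (11), for every deterministic $m\le\rho_d$,
$$f_m\text{ is }\omega N^{-q+o(1)}\text{-Lipschitz on }D.\tag{12}$$
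When $q=0$, this uses only $\pi_i\le1$.

## E. Proofs of the sharp thresholds

### E.1. Proof of Theorem 5.1(i)

Take $a=1/(10\gamma)$ and $m=\langle v,\mu\rangle$. By (G5), $|m|\le\|\mu\|=(1+o(1))\rho_d$.

**Step 1: the clipped part is nearly constant.** By (12) and Lemma D.1, there is a deterministic $b$ with
$$f_0(\xi)=b+O(\omega N^{-q+o(1)}).$$
By (11),
$$|f_m(\xi)-f_0(\xi)|\le\|\mu\|\,\mathbb E\varphi'(\|\mu\|+Y_\xi)\le\rho_dN^{-q+o(1)}.$$
By (7), both errors are at most $p_*N^{1/2-q+o(1)}=o(p_*)$.

**Step 2: large overlaps contribute separately.** Put $Y^{(i)}=Y_\xi-\beta_i\xi_i$, which is independent of $\beta_i$. By (3),
$$f_m(t)-f_m(\xi)=\sum_{i\in H}T_i+O(p_*^2/r^2),$$
where
$$T_i=\mathbb E\big[\varphi(m+Y^{(i)}+\beta_it_i)-\varphi(m+Y^{(i)}+\beta_i\xi_i)\big].$$
The error is $o(p_*)$ by (8).

Let $\delta=(\lambda-\rho)/2$. If $|t_i|\le\delta$, independence and (11) give
$$|T_i|\le2p_*|h_i|\,\mathbb E\varphi'(m+\delta+r+Y_\xi)\le p_*|h_i|\,N^{-q/4+o(1)}.$$
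These terms sum to $O(p_*N^{-1/8}/r)=o(p_*)$. The corresponding terms of (1) vanish for large $d$, because $\delta+\rho<\lambda$.

Only $O(1)$ indices have $|t_i|>\delta$. For each of them $Y^{(i)}\to0$ in $L^2$, since $V(\xi)\to0$. Condition on $Z_i$.

- On $Z_i=0$ we have $|\beta_i|\le p_*$. The contribution to $T_i$ is at most $2p_*\mathbb E\varphi'(m+2p_*+Y^{(i)})=o(p_*)$ in absolute value.
- On $Z_i=1$ we have $\beta_i=A_i+o(1)$. Since $\varphi(m)=0$, the contribution is $p_i\big(\mathbb E\varphi(At_i+m)+o(1)\big)$.

This proves (1).

**Step 3: the maximizers.** Write $\psi(z,m)=\mathbb E\varphi(Az+m)$. For $m<\lambda$, the ratio
$$\psi(z,m)/z^2=\tfrac12\mathbb E\big(A-(\lambda-m)/z\big)_+^2$$
is nondecreasing in $z>0$, and strictly increasing wherever it is positive. Let $\Psi^*=\max\Psi\ge\mathbb E\varphi(A)>0$.

Take any sequence of dictionaries satisfying the preceding estimates, and any maximizers $v$. The set $I=\{i:t_i>\delta\}$ has bounded size. Pass to a subsequence along which $|I|$ is constant and, after relabeling,
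$$t_i\to z_i,\qquad p_i/p_*\to\bar p_i\quad(i\in I),\qquad\langle v,\hat\mu\rangle\to\sin\theta,$$
with $\theta\in[-\pi/2,\pi/2]$. By (G5), $\sum_Iz_i^2\le\cos^2\theta$.

Test (1) at the normalization of $\cos\theta'u_k+\sin\theta'\hat\mu$, where $p_k=p_*$ and $\theta'$ maximizes $\Psi$. Optimality of $v$ gives the first inequality in
$$\Psi^*\le\sum_I\bar p_i\,\psi(z_i,\rho\sin\theta)\le\frac{\sum_I\bar p_iz_i^2}{\cos^2\theta}\,\Psi(\theta)\le\Psi^* .$$
That inequality forces $I\ne\varnothing$, and hence $\cos\theta>0$. The second uses the monotone ratio.

Equality holds throughout, so $\Psi(\theta)=\Psi^*$. Strict monotonicity then gives $I=\{j\}$, $z_j=\cos\theta$, and $\bar p_j=1$. By (G5), $v=\cos\theta\,u_j+\sin\theta\,\hat\mu+o(1)$. Every sequence has such a subsequence, so the conclusion is uniform.

Since $\Psi(\pm\pi/2)=0$, the maximizer $\theta$ is stationary. With $X=(A\cos\theta+\rho\sin\theta-\lambda)_+$, this reads
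$$\tan\theta=\rho\,\mathbb EX/\mathbb E[AX].$$
Because $A\le1$ and $X$ is nondecreasing in $A$, we have $M_1\mathbb EX\le\mathbb E[AX]\le\mathbb EX$. The bounds on $\tan\theta$ follow.

Finally, suppose $\rho=0$ and $p_j\ge cp_*$. On the cap of angular radius $\lambda/2$ about $u_j$, only the $j$th term of (1) can be nonzero. The utility there is $b+p_j(\psi(\langle v,u_j\rangle,0)+o(1))$. Its maximum over the cap is attained within $o(1)$ of $u_j$, and is therefore a local maximum on the sphere. ∎

### E.2. Proof of Theorem 5.1(ii): the raw case

Now $q<1/2$. In this subsection and the next, set
$$\Lambda=p_*N^{1/2-q},\qquad a=\min\Big\{\frac1{10\gamma},\frac{1-2q}{4\gamma}\Big\}.$$
Then $p_*/r\le r\Lambda$.

Let $\varepsilon=1/\log d$, $m=(1-2\varepsilon)\rho_d$, and $t^\circ=W^\top\hat\mu$. By (7), (10), (12), and Lemma D.1, the oscillation of $v\mapsto f_m(W^\top v)$ is $O(d^{-c}\Lambda)$. Since $f_m$ increases with $m$, every $v$ with $\langle v,\mu\rangle\le m$ satisfies
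$$\mathcal U_\lambda(v;x)\le f_m(t^\circ)+O(d^{-c}\Lambda).$$
By (G5), $\|\mu\|\ge m+\varepsilon\rho_d$. Convexity in $m$ gives
$$\mathcal U_\lambda(\hat\mu;x)\ge f_m(t^\circ)+\varepsilon\rho_d\,\mathbb E\varphi'(m+Y_{t^\circ}).$$

We claim that the last expectation is at least $N^{-q-o(1)}$. If $\rho>\lambda$, Jensen's inequality bounds it below by $m-\lambda\ge c$.

Otherwise $\kappa>0$, so $\sigma\ge c/\sqrt{\log d}$. By (8) and (G2), $V(t^\circ)=(1+o(1))\sigma^2$. By (G5), $\|t^\circ\|_\infty=O(d^{-c})$. Hence (6) applies, and
$$\mathbb E\varphi'(m+Y_{t^\circ})\ge\sigma\,\mathbb P\big(Y_{t^\circ}>(\lambda-m)_++\sigma\big)\ge N^{-q-o(1)},$$
because the standardized level is $(\sqrt{2q}+o(1))\sqrt{\log N}$. This proves the claim.

The gain at $\hat\mu$ is therefore at least $\Lambda N^{-o(1)}$, which exceeds $O(d^{-c}\Lambda)$. Every maximizer must satisfy $\langle v,\mu\rangle>m$, so $v=\hat\mu+o(1)$. By (G5), $\max_j|\langle v,u_j\rangle|=o(1)$. ∎

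### E.3. Proof of Theorem 5.1(ii): the centered case

**Step 1: the utility depends essentially only on variance.** Let $\Gamma(V)=\mathbb E\varphi(\sqrt V\,G)$, so that $\Gamma'(V)=\frac12\bar\Phi(\lambda/\sqrt V)$. By (9),
$$\partial_i(f_0-\Gamma\circ V)(\xi)=\nu_i\xi_i\Big[\pi_i-\bar\Phi\big(\lambda/\sqrt{V(\xi)}\big)\Big].$$
On $D$, the bracket has absolute value at most $rN^{-q+o(1)}$. There are two cases.

- If $V(\xi)\le(\log d)^{-2}$, both terms are at most $e^{-c\log^2d}$, by Bernstein's inequality and the Gaussian tail bound.
- Otherwise, apply (6) at the levels $(\lambda\pm r)/\sqrt{V(\xi)}\le2\log d$. Since $|(\log\bar\Phi)'(z)|\le1+z$ for $z\ge0$, the two terms have ratio $1+O(r\log^4d)$. The second term is at most $N^{-q+o(1)}$ on $D$.

Lemma D.1, (7), and (10) now give a number $b$ with
$$\mathcal U_\lambda(v;R)=b+\Gamma(v^\top\Sigma v)+O(d^{-c}\Lambda).$$
By (7) and (G2), $v^\top\Sigma v=(1+o(1))\sigma^2$ if $\kappa<\infty$, and $v^\top\Sigma v\ge\sigma^2/3$ if $\kappa=\infty$. In either case $\Gamma'\ge N^{-q-o(1)}$ on $[\chi_d,\chi_1]$. Comparing a maximizer $v$ with a top eigenvector gives
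$$\chi_1-v^\top\Sigma v\le d^{-c}\Lambda N^{q+o(1)}=o(\omega).\tag{13}$$

**Step 2: few eigenvalues are near the top.** Fix $\delta\in(0,1/2)$, and let $k=\lceil\delta d\rceil$. Let $u$ be a unit top eigenvector of the leading $(d-k)\times(d-k)$ block of $\Sigma$, padded with zeros.

Both $u$ and $t=W^\top u$ depend only on the first $d-k$ rows of $W$. Given those rows, the last $k$ coordinates of $\Sigma u=W(\nu\odot t)$ are independent $\mathcal N(0,\|\nu\odot t\|^2/d)$ variables. By (7) and (G3), $\|\nu\odot t\|\ge c\omega$. So with high probability these coordinates have squared norm at least $c\delta\omega^2$.

By (G4), $0\preceq\chi_1I-\Sigma\preceq C\omega I$. Hence
$$C\omega\,(\chi_1-u^\top\Sigma u)\ge\|(\chi_1I-\Sigma)u\|^2\ge c\delta\omega^2 .$$
Cauchy interlacing gives $u^\top\Sigma u\ge\chi_{k+1}$, and therefore
$$\chi_1-\chi_{k+1}\ge c\delta\omega .\tag{14}$$
In particular, (13) gives $v^\top\Sigma v=\chi_1-o(\chi_1-\chi_d)$.

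**Step 3: the top of the spectrum misses every teacher.** The matrix $\Sigma_j=\Sigma-\nu_jw_jw_j^\top$ is independent of $w_j$, and $\|\Sigma-\Sigma_j\|\le2p_*=o(\omega)$. Let $P_j$ project onto its top $k$ eigenvectors. By (13), (14), and Weyl's inequality, $\|(I-P_j)v\|=o(1)$ uniformly in $j$.

The variable $d\|P_jw_j\|^2$ is chi-square with $k$ degrees of freedom. A union bound gives $\max_j\|P_jw_j\|^2\le2\delta$ with high probability. Thus $\max_j|\langle v,w_j\rangle|\le\sqrt{2\delta}+o(1)$. Since $\delta$ was arbitrary, the proof is complete. ∎

### E.4. Proof of Theorem 6.1

Use the notation of Appendix E.1. Theorem 5.1(i) and (G5) give
$$m=o(1),\qquad p_j\sim p_*,\qquad t_j=1+o(1),\qquad\max_{i\ne j}|t_i|=o(1).$$
The variable $Y_t-\beta_jt_j$ is independent of $\alpha_j$ and tends to zero in $L^2$. This proves the recall bound. It also shows that $\mathbb P(\mathcal F,\ Z_j=1)$ lies between $cp_*$ and $p_*$.

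By (8), two or more features of $H$ are active with probability at most $(p_*|H|)^2=o(p_*)$. Outside that event, $Z_j=0$ implies $\langle\alpha,h\rangle=o(1)$. Also $|\langle\mathbb E\alpha,h\rangle|\le Cp_*/r=o(1)$. Hence, for some $\varepsilon_d\to0$,
$$\mathbb P(Y_\xi>\lambda+\varepsilon_d)-2p_*\le\mathbb P(\mathcal F,\ Z_j=0)\le\mathbb P(Y_\xi>\lambda-\varepsilon_d)+o(p_*).$$

By (8) and the assumption on $p_*$, $\log(1/p_*)$ has order $\log d$. Then (G2) and (10) give $2V(\xi)\log(1/p_*)\to\kappa'^2$.

If $\kappa'<\lambda$, Bernstein's inequality bounds the probability on the right by $p_*^{1+c'}$ for some $c'>0$. False positives then have probability $o(p_*)$, and precision tends to one.

If $\kappa'>\lambda$, (6) bounds the probability on the left from below by $p_*^{1-c'}$ for some $c'>0$. False positives then dominate true positives, and precision tends to zero. ∎
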